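# A one-parameter error analysis of CholeskyQR with the randomized model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guan and Fan bounded the loss of orthogonality and the residual of CholeskyQR2 and Shifted CholeskyQR3 when the first Gram matrix obeys a randomized model of rounding errors. We give a short proof of all three of their theorems. A single perturbation lemma bounds the norm, the condition number and, without a shift, the loss of orthogonality of the output of one CholeskyQR pass in terms of one number $\delta$. The theorems follow by evaluating $\delta$ for one, two or three passes. The resulting constants are smaller, and the proof also excludes breakdown.

## 1. Introduction

CholeskyQR obtains a QR factorization of a tall matrix from the Cholesky factor of its Gram matrix. It needs little communication, but forming the Gram matrix squares the condition number. It is therefore usually repeated, and its first application may be shifted. We call one run of Algorithm 1 a *pass*.

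**Algorithm 1.** $[W,Y]=\mathrm{Pass}(A,s)$, for $A\in\mathbb R^{m\times n}$ and $s\ge0$.

1. $H=A^\top A+sI$.
2. $Y=\mathrm{Cholesky}(H)$.
3. Solve $WY=A$ by substitution.

### 1.1. Some CholeskyQR-type algorithms

Let $X\in\mathbb R^{m\times n}$ have rank $n$. Both algorithms studied here have the following form.

**Algorithm 2.** $[Q,R]$ from $k$ passes on $X$.

1. $[A_1,Y_1]=\mathrm{Pass}(X,s)$ and $R_1=Y_1$.
2. For $i=2,\dots,k$: $[A_i,Y_i]=\mathrm{Pass}(A_{i-1},0)$ and $R_i=Y_iR_{i-1}$.
3. $Q=A_k$ and $R=R_k$.

CholeskyQR2 is the case $k=2$, $s=0$, and Shifted CholeskyQR3 is the case $k=3$, $s>0$. The triangular factors are multiplied in the order analysed in [8, Sections 3.1 and 4.1].

The deterministic analyses of these algorithms are due to Yamamoto et al. [13] and Fukaya et al. [6]. Fan, Guan and Qiao [5] reduced the shift using column norms. Guan and Fan [8] then combined a probabilistic bound for $X^\top X$ with the Frobenius norm. Their Theorems 1–3 are the subject of this paper.

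### 1.2. Problems and considerations

The proofs in [8] multiply the error equations by the inverse of the computed factor $Y$. This calls for separate estimates of $\|Y^{-1}\|_2$ and $\|XY^{-1}\|_2$, a rough bound on $\|W\|_2$, and an expansion of $W^\top W$ to refine it. The sequence is carried out once without a shift and once with a shift, using eight lemmas. The lower bound on $\sigma_{\min}(XY^{-1})$ and the orthogonality after the last pass are taken from the arguments of [6, 13].

Other analyses are more modular. Garrison and Ipsen [7] give perturbation bounds for preconditioned CholeskyQR. Balabanov, Melnichenko and Mahoney [1] reduce several algorithms to a result about one pass, in a setting where $Q$ is never formed. The closest recent result is that of Liu and Fasi [10, Theorem 1]. Starting from quotients of quadratic forms for an exact triangular solve, they bound the condition number after one shifted pass. Their constant, $1.4$, is smaller than ours, but their theorem requires a larger, deterministic shift and does not bound the final orthogonality or residual.

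### 1.3. Our contributions

We multiply the error equations by the inverse of the *exact* triangular factor of the input. The norm of this inverse is known and the input becomes orthonormal, so the preliminary estimates listed above are not needed. The result, Lemma 3, applies to every pass of both algorithms. The residuals come from one telescoping sum. No earlier result on CholeskyQR is invoked.

Several ingredients are borrowed. The pass-by-pass strategy and the splitting of the residual go back to [6, 13]. From [8] we take the use of traces and the idea of bounding the error of the solve by the unknown $\|W\|_2$. Rescaling by an exact factor is familiar from relative perturbation theory [4] and from sketched preconditioners [11]. Our contribution is the one-parameter lemma and the reduction of all three theorems to it.

### 1.4. Outline and notations

Section 2 collects standard rounding error bounds. Sections 3 and 4 treat CholeskyQR2 and Shifted CholeskyQR3, and Section 5 concludes.

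As in [8], we use the standard floating-point model with $u=2^{-53}$, without overflow or underflow. We write $\gamma_k=ku/(1-ku)$ and $\kappa_2(A)=\|A\|_2/\sigma_{\min}(A)$. Absolute values of matrices and inequalities between matrices are entrywise. A statement about $\|\cdot\|_*$ holds for both the 2-norm and the Frobenius norm. From now on, the matrices in the algorithms denote computed quantities.

## 2. Some lemmas from the existing works

### 2.1. Rounding error analysis

**Lemma 1** ([9, Section 3.5, Theorems 8.5 and 10.3]).

1. A matrix product with inner dimension $k$ satisfies $|fl(BC)-BC|\le\gamma_k|B||C|$.
2. If $Y\in\mathbb R^{n\times n}$ is triangular and nonsingular, and $WY=A$ is solved row by row by substitution, then $|WY-A|\le\gamma_n|W||Y|$.
3. If the Cholesky factorization of $H\in\mathbb R^{n\times n}$ runs to completion, then $|Y^\top Y-H|\le\gamma_{n+1}|Y|^\top|Y|$.

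The next lemma is a criterion of the kind given by Demmel [3] and Rump [12]. We include a proof of the form we need.

**Lemma 2.** *Let $\beta=\gamma_{n+1}/(1-\gamma_{n+1})$. If $H$ is symmetric positive definite and $\lambda_{\min}(H)>\beta\operatorname{tr}H$, then its Cholesky factorization runs to completion with positive pivots, and*
$$\|Y\|_F^2\le(1+\beta)\operatorname{tr}H,\qquad \|Y^\top Y-H\|_F\le\beta\operatorname{tr}H. \tag{2.1}$$

*Proof.* Taking traces in Lemma 1(3) gives the first bound. The second follows from $\|Y^\top Y-H\|_F\le\gamma_{n+1}\|Y\|_F^2$.

Suppose that the $k$th pivot is the first nonpositive one. Let $H_k$ be the leading $k\times k$ block of $H$, and let $T$ be the computed $k\times k$ factor with $t_{kk}=0$. The entrywise analysis behind Lemma 1(3), namely [9, Lemma 8.4], gives that inequality for $T,H_k$ in every position except $(k,k)$. In that position it gives
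$$0<h_{kk}\le(1+\gamma_{n+1})\textstyle\sum_{i<k}t_{ik}^2 .$$
Scale the last column of $T$ by the $c\in(0,1]$ that makes the right inequality an equality. The inequality of Lemma 1(3), and hence (2.1), now holds for $T$ and $H'=cH_k+(1-c)\operatorname{diag}(H_{k-1},h_{kk})$. Since $T$ is singular,
$$\lambda_{\min}(H)\le\lambda_{\min}(H')\le\beta\operatorname{tr}H'\le\beta\operatorname{tr}H,$$
a contradiction. ∎

### 2.2. The randomized model

For $\eta>0$, let
$$\tilde\gamma_m=\exp\Big(\eta\sqrt m\,u+\frac{mu^2}{1-u}\Big)-1,\qquad p_\eta=1-2mn^2\exp\Big(-\frac{\eta^2(1-u)^2}{2}\Big).$$
The number $p_\eta$ is written $Q(\eta,mn^2)$ in [8].

**Assumption 1.** The event
$$|fl(X^\top X)-X^\top X|\le\tilde\gamma_m|X|^\top|X| \tag{2.2}$$
has probability at least $p_\eta$.

This is part of Assumption 1 in [8]. By Connolly, Higham and Mary [2], it holds when the rounding errors in $X^\top X$ are mean independent with mean zero. **All arguments below are deterministic on the event (2.2).** Since $p_\eta<0$ for $\eta<1$, we may take $\eta\ge1$.

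## 3. Error analysis of CholeskyQR2 with the randomized model

### 3.1. General settings

Throughout the paper we impose the size conditions of [8]:
$$\max\{\eta\sqrt m\,nu,\ mnu,\ n(n+1)u\}\le\tfrac1{64}. \tag{3.1}$$
We write
$$a=(\eta\sqrt m+n+1)u,\qquad b=(\min\{\eta\sqrt m,m\}+n+1)u,\qquad d=mnu+n(n+1)u,$$
$$\mu=\sqrt n\,\gamma_n,\qquad j=\frac{\|X\|_F}{\|X\|_2},\qquad \xi=j\kappa_2(X)=\frac{\|X\|_F}{\sigma_{\min}(X)}.$$
Then $3u\le b\le\min\{a,d/n\}$ and $d\le1/32$. From $n(2n+1)u\le d<1$ we get $\gamma_n\le(n+\frac12)u$, so
$$\sqrt n\,\mu\le d/2,\qquad \mu^2\le bd/2. \tag{3.2}$$
Also $nu\le\sqrt u/8<2\cdot10^{-9}$, so $\mu\le(1+10^{-8})n\sqrt n\,u$ and $\beta\le(1+10^{-8})(n+1)u$.

We call a shift *admissible* if it lies in the range used in [8]:
$$11b\|X\|_F^2\le s\le\frac{\|X\|_F^2}{100n}. \tag{3.3}$$

### 3.2. The error bounds for CholeskyQR2

**Theorem 1.** *Under Assumption 1 and (3.1), suppose that $8j\kappa_2(X)\sqrt a\le1$. With probability at least $p_\eta$, CholeskyQR2 runs to completion and*
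$$\|Q^\top Q-I\|_F\le2.4\,d,\qquad \|QR-X\|_F\le1.13\,(2j+\sqrt n)\,n\sqrt n\,u\|X\|_2 .$$

The hypotheses and the probability are those of [8, Theorem 1]. Table 1 compares the conclusions.

**Table 1.** Bounds for CholeskyQR2.

| | Orthogonality | Residual divided by $n\sqrt n\,u\Vert X\Vert_2$ |
|---|---|---|
| [8, Theorem 1] | $6d$ | $2.30j+1.21\sqrt n$ |
| Theorem 1 | $2.4d$ | $2.26j+1.13\sqrt n$ |

### 3.3. Lemmas for proving Theorem 1

The lemmas allow a shift, so they also serve in Section 4. The first involves no floating-point arithmetic.

**Lemma 3 (One pass).** *Let $A\in\mathbb R^{m\times n}$ have rank $n$, let $\sigma=\sigma_{\min}(A)$, and let $s\ge0$. Suppose that $Y\in\mathbb R^{n\times n}$ and $W\in\mathbb R^{m\times n}$ satisfy*
$$Y^\top Y=A^\top A+sI+E,\qquad WY=A+F,$$
$$\|E\|_F\le\varepsilon(\sigma^2+s),\qquad\|F\|_F\le\rho\,\sigma\|W\|_2,$$
*where $\varepsilon,\rho\ge0$ and $\varepsilon+2\rho\le\delta<1$. Then*
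$$\|W\|_2^2\le\frac1{1-\delta},\qquad \kappa_2(W)\le\frac{\sqrt{1+s/\sigma^2}}{1-\delta},\qquad\text{and, if } s=0,\quad\|W^\top W-I\|_F\le\frac{\delta}{1-\delta}. \tag{3.4}$$

*Proof.* Let $A=US$ be an exact thin QR factorization, so that $\|S^{-1}\|_2=1/\sigma$. Put $T=YS^{-1}$, $K=FS^{-1}$, $w=\|W\|_2$ and $\tau=\sqrt{1+s/\sigma^2}$. The hypotheses give
$$T^\top T=I+S^{-\top}(sI+E)S^{-1},\qquad WT=U+K,\qquad\|K\|_F\le\rho w. \tag{3.5}$$
The eigenvalues of the symmetric matrix $sI+E$ lie in $[-\varepsilon\sigma^2,\ s+\varepsilon(\sigma^2+s)]$. Hence the singular values of $T$ lie in $[\sqrt{1-\varepsilon},\ \tau\sqrt{1+\varepsilon}]$. Those of $WT$ lie in $[1-\rho w,\ 1+\rho w]$. Therefore $w>0$ and
$$w\le L:=\frac{1+\rho w}{\sqrt{1-\varepsilon}},\qquad\sigma_{\min}(W)\ge\frac{1-\rho w}{\tau\sqrt{1+\varepsilon}}.$$

The first inequality gives $L\sqrt{1-\varepsilon}\le1+\rho L$, so
$$\frac1w\ge\frac1L\ge\sqrt{1-\varepsilon}-\rho\ge\sqrt{1-\delta},$$
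where the last step follows by squaring. This bounds $\|W\|_2$. Since $\sqrt{(1-\varepsilon)/(1+\varepsilon)}\ge1-\varepsilon$, the second inequality then gives
$$\frac{\tau\,\sigma_{\min}(W)}{w}\ge\frac{1/w-\rho}{\sqrt{1+\varepsilon}}\ge\frac{\sqrt{1-\varepsilon}-2\rho}{\sqrt{1+\varepsilon}}\ge1-\delta .$$
This bounds $\kappa_2(W)$. Finally, for $s=0$, (3.5) gives
$$T^\top(W^\top W-I)T=U^\top K+K^\top U+K^\top K-S^{-\top}ES^{-1},$$
and so
$$\|W^\top W-I\|_F\le\frac{2\rho w+\rho^2w^2+\varepsilon}{1-\varepsilon}=L^2-1\le\frac\delta{1-\delta}.\qquad∎$$

**Lemma 4 (The value of $\delta$).** *Consider a pass and a number $\delta<1$ in one of the following cases.*

- *(a) The input $A$ has rank $n$, $s=0$, and $\delta\ge1.02\,d\,\big(\kappa_2(A)^2+\kappa_2(A)\big)$.*
- *(b) The input is $A=X$, $s=0$, and $\delta\ge1.02\,a\xi^2+2.04\,\mu\xi$.*
- *(c) The input is $A=X$, $s$ is admissible, and $\delta\ge\frac18+2.04\,\mu\xi$.*

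*On the event (2.2), the pass runs to completion, (3.4) holds, and*
$$\|Y\|_*\le1.02\|A\|_*,\qquad\|WY-A\|_F\le\mu\|W\|_2\|Y\|_F. \tag{3.6}$$

*Proof.* Let $\sigma=\sigma_{\min}(A)$, $M=A^\top A+sI$ and $\phi=\operatorname{tr}M=\|A\|_F^2+ns$. Only one triangle of $H$ is used, so we take $H$ symmetric. We have
$$|H-M|\le g\,(|A|^\top|A|+sI),$$
where $g=\gamma_m$ in case (a) and $g=g_0:=\min\{\gamma_m,\tilde\gamma_m\}$ in case (b). In case (c), $g=g_0+u(1+g_0)$, which includes the rounding of the addition of $s$. Thus $\|H-M\|_F\le g\phi$ and $\operatorname{tr}H\le(1+g)\phi$.

Put $\alpha=g+\beta(1+g)$ and $\varepsilon=\alpha\phi/(\sigma^2+s)$. By (3.1) and $e^x-1\le x/(1-x)$, we have $\gamma_m\le1.016\,mu$, $\tilde\gamma_m\le1.016\,\eta\sqrt m\,u$ and $g\le0.016$. Consequently:

- in (a), $\alpha\le1.02\,d/n$ and $\varepsilon\le1.02\,d\,\kappa_2(A)^2$;
- in (b), $\alpha\le1.02\,b$ and $\varepsilon\le1.02\,a\xi^2$;
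- in (c), $\alpha\le1.02(b+u)\le1.36\,b$ and, by (3.3), $\varepsilon\le1.36\cdot1.01/11<\frac18$.

In each case $\varepsilon<1$, so $\lambda_{\min}(H)\ge\sigma^2+s-g\phi>(\alpha-g)\phi\ge\beta\operatorname{tr}H$. By Lemma 2 the pass completes, and $E=Y^\top Y-M$ satisfies $\|E\|_F\le\alpha\phi=\varepsilon(\sigma^2+s)$. Moreover,
$$\|Y\|_F^2\le(1+\alpha)\phi,\qquad\|Y\|_2^2\le\|M\|_2+\alpha\phi\le(1+n\alpha)(\|A\|_2^2+s).$$
In (a) and (b), $n\alpha\le1.02/32$. In (c), (3.3) gives $n\alpha\le1.36/1100$, $\phi\le1.01\|A\|_F^2$ and $s\le0.01\|A\|_2^2$. The first bound in (3.6) follows in each case. The second is Lemma 1(2) combined with $\|W\|_F\le\sqrt n\|W\|_2$.

Lemma 3 now applies with $\rho=1.02\,\mu\|A\|_F/\sigma$. Indeed, $2\rho=2.04\,\mu\xi$ in (b) and (c), while $2\rho\le1.02\,d\,\kappa_2(A)$ in (a) by (3.2). ∎

**Lemma 5 (The residual).** *Suppose that Lemma 4 applies to the passes of Algorithm 2 with values $\delta_1,\dots,\delta_k$. Put $w_i=(1-\delta_i)^{-1/2}$ and $P_i=1.02^{\,i}(1+d/2)^{i-1}w_1\cdots w_i$. Then*
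$$\|QR-X\|_F\le P_k\,\mu\,\big(kj+(k-1)\sqrt n\big)\|X\|_2 .$$

*Proof.* For $i\ge2$, let $F_i=A_iY_i-A_{i-1}$ and $N_i=R_i-Y_iR_{i-1}$. By Lemma 1(1) and (3.2),
$$\|N_i\|_F\le\mu\|Y_i\|_2\|R_{i-1}\|_F\le\tfrac d2\|Y_i\|_2\|R_{i-1}\|_2 .$$
Hence $\|R_i\|_*\le(1+d/2)\|Y_i\|_2\|R_{i-1}\|_*$. Since $\|R_1\|_*\le1.02\|X\|_*$ and $\|Y_i\|_2\le1.02\,w_{i-1}$, induction gives $w_i\|Y_i\|_2\|R_{i-1}\|_*\le P_i\|X\|_*$. Now
$$QR-X=(A_1Y_1-X)+\sum_{i=2}^k(F_iR_{i-1}+A_iN_i),$$
because the $i$th summand equals $A_iR_i-A_{i-1}R_{i-1}$. By (3.6), the first term has Frobenius norm at most $P_1\mu j\|X\|_2$. The $i$th summand has Frobenius norm at most
$$\mu\,w_i\|Y_i\|_2\big(\sqrt n\|R_{i-1}\|_2+\|R_{i-1}\|_F\big)\le P_i\,\mu(\sqrt n+j)\|X\|_2 .$$
Add these bounds and use $P_i\le P_k$. ∎

### 3.4. Proof of Theorem 1

*Orthogonality.* The hypothesis says that $a\xi^2\le1/64$. By (3.2), $\mu\xi\le\sqrt{a\xi^2d/2}\le1/64$. Lemma 4(b) therefore applies with $\delta_1=0.05>3.06/64$, and gives $\kappa_2(A_1)\le1.06$.

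Since $1.02\cdot1.06\cdot2.06<2.23$, Lemma 4(a) applies to the second pass with $\delta_2=2.23\,d\le0.07$. Hence
$$\|Q^\top Q-I\|_F\le2.23\,d/0.93\le2.4\,d.$$

*Residual.* Apply Lemma 5 with
$$P_2\le\frac{1.02^2\,(1+1/64)}{\sqrt{0.95\cdot0.93}}<1.125.\qquad∎$$

**Remark 1.** The proof in [8] passes through the inequality $8\kappa_2(A_1)\sqrt d\le1$ in order to use [13]. That inequality fails when $d>1/64$, which (3.1) permits. The argument above covers the whole range (3.1).

## 4. Error analysis of Shifted CholeskyQR3 with a probabilistic shift

### 4.1. General settings

For the shifted algorithm, [8] adds the size condition
$$\max\{na,\ d\}\le\tfrac1{1100}, \tag{4.1}$$
and its sufficient condition on $X$ is
$$\kappa_2(X)\le\frac1{77\,j\sqrt{ad}}. \tag{4.2}$$
Theorems 2 and 3 of [8] state the shift with $\eta$ in different positions:
$$s_1=11a\|X\|_F^2\qquad\text{and}\qquad s_2=11\eta(\sqrt m+n+1)u\|X\|_F^2,$$
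respectively. We cover both. Those theorems also ask that $\kappa_2(X)$ be large enough, and the threshold given in the proof is $\kappa_2(X)\ge u^{-1/2}$. We use this hypothesis only for $s_2$.

### 4.2. The error bounds for Shifted CholeskyQR3

**Theorem 2 (The condition number after the shifted pass).** *Under Assumption 1 and (3.1), let $s$ be admissible, let $t=s/\|X\|_2^2$, and suppose that*
$$\kappa_2(X)\le\frac1{4.78\,jn\sqrt n\,u}. \tag{4.3}$$
*With probability at least $p_\eta$, the pass $[W,Y]=\mathrm{Pass}(X,s)$ runs to completion and*
$$\kappa_2(W)\le2.25\sqrt{1+t\,\kappa_2(X)^2}.$$
*If (4.1) and (4.2) hold and $s=s_1$, then the hypotheses on $s$ and $\kappa_2(X)$ are satisfied, and this bound implies $8\kappa_2(W)\sqrt d\le1$.*

**Theorem 3 (Orthogonality and residual).** *Under Assumption 1, (3.1) and (4.1), suppose that*
$$s\text{ is admissible}\qquad\text{and}\qquad 6ds\le\sigma_{\min}(X)^2. \tag{4.4}$$
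*With probability at least $p_\eta$, Shifted CholeskyQR3 runs to completion and*
$$\|Q^\top Q-I\|_F\le4.6\,d,\qquad\|QR-X\|_F\le1.65\,(3j+2\sqrt n)\,n\sqrt n\,u\|X\|_2 .$$
*Condition (4.4) follows from (4.2) if $s=s_1$, and also if $s=s_2$ and $\kappa_2(X)\ge u^{-1/2}$.*

These statements contain [8, Theorems 2 and 3], as Table 2 shows.

**Table 2.** Bounds for Shifted CholeskyQR3.

| | [8, Theorems 2 and 3] | Theorems 2 and 3 |
|---|---|---|
| $\kappa_2(W)/\sqrt{1+t\kappa_2(X)^2}$ | $2.88$ | $2.25$ |
| Sufficient bound on $\kappa_2(X)$ for $s=s_1$ | $1/(77j\sqrt{ad})$ | $1/(\sqrt{66}\,j\sqrt{ad})$ |
| Orthogonality | $6d$ | $4.6d$ |
| Residual divided by $n\sqrt n\,u\Vert X\Vert_2$ | $5.08j+3.46\sqrt n$ | $4.95j+3.30\sqrt n$ |

In the proofs we write $\sigma=\sigma_{\min}(X)$, so that $t\kappa_2(X)^2=s/\sigma^2$.

### 4.3. Proof of Theorem 2

By (4.3), $\frac18+2.04\,\mu\xi<0.552<\frac59$. Lemma 4(c) with $\delta=\frac59$ gives the bound on $\kappa_2(W)$.

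Now assume (4.1) and (4.2). The shift $s_1$ is admissible because $b\le a\le1/(1100n)$. Condition (4.3) holds because $ad\ge n^3u^2$. Finally,
$$\frac{ds_1}{\sigma^2}=11\,ad\,\xi^2\le\frac1{539}, \tag{4.5}$$
so $64\,d\,\kappa_2(W)^2\le324\left(\frac1{1100}+\frac1{539}\right)<1$. ∎

### 4.4. Proof of Theorem 3

*Orthogonality.* By (4.4), (3.3) and (3.2),
$$\sigma^2\ge66\,bd\|X\|_F^2\ge132\,\mu^2\|X\|_F^2 .$$
Thus $\mu\xi\le1/\sqrt{132}$, and Lemma 4(c) applies to the first pass with $\delta_1=0.31$. Using $d\le1/1100$, we obtain
$$d\,\kappa_2(A_1)^2\le\frac{d+1/6}{0.69^2}\le0.36,\qquad d\,\kappa_2(A_1)\le\sqrt{0.36\,d}\le0.02 .$$
So Lemma 4(a) applies to the second pass with $\delta_2=0.39$, and gives $\kappa_2(A_2)\le1.64$.

Since $1.02\cdot1.64\cdot2.64<4.5$, it applies to the third pass with $\delta_3=4.5\,d\le0.005$. Hence
$$\|Q^\top Q-I\|_F\le4.5\,d/0.995\le4.6\,d.$$

*Residual.* Apply Lemma 5 with
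$$P_3\le\frac{1.02^3\,(1+1/2200)^2}{\sqrt{0.69\cdot0.61\cdot0.995}}<1.645 .$$

*The two shifts.* Assume (4.2). For $s_1$, condition (4.4) follows from its admissibility and (4.5). For $s_2$, put
$$r=\frac{s_2}{s_1}=\frac{\eta(\sqrt m+n+1)}{\eta\sqrt m+n+1},\qquad\text{so that}\qquad1\le r\le\min\{\eta,\ 2+\sqrt n\}.$$
Combining $\kappa_2(X)\ge u^{-1/2}$ with (4.2), $j\ge1$ and $d\ge2n^2u$ gives $n^2a\le1/11858$. Hence $rna\le3n^2a<1/1100$, and $s_2$ is admissible.

If $r>89$, then $\eta$ and $\sqrt n$ both exceed $87$. This would give $n^2a>2\cdot87^6u>9\cdot10^{-5}>1/11858$. So $r\le89$, and (4.5) gives $6ds_2\le\frac{534}{539}\sigma^2$. ∎

**Remark 2.** If $\eta\le89$ and $s_2$ is admissible, then $r\le\eta$ gives (4.4) directly from (4.5), with no lower bound on $\kappa_2(X)$. This includes the values $\eta\le10$ suggested in [8].

## 5. Conclusions

The effect of rounding on a CholeskyQR pass can be summarized by the number $\delta=\varepsilon+2\rho$. Here $\varepsilon$ measures the errors in the Gram matrix and its factorization, and $\rho$ measures the error in the triangular solve. Lemma 3 and a telescoping sum then give the three theorems of Guan and Fan, with the same probability and smaller constants. The randomized model enters only through the value of $\varepsilon$ in the first pass.
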